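\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\VR}{\mathbf R}
\newcommand{\VC}{\mathbf C}
\newcommand{\VB}{\mathbf B}
\newcommand{\VT}{\mathbf T}
\newcommand{\Dsf}{\mathsf D}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Fillets of least peak stress for plane joints in tension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how the re-entrant corners of a plane linear elastic body in tension should be rounded to minimise the maximal von Mises stress. The competitors are Lipschitz shapes with infinitely long arms and no holes. For a cruciform joint in a doubly symmetric hold-all domain with monotone notches, we find the unique global minimiser in closed form, among all such shapes that contain the two lines of action. For the plain cross under equal loads this last restriction is not needed, and the least stress concentration factor is $1+\frac2\pi\log(1+\sqrt2)$. For a shoulder of fixed height, added to a bar of width $2$ over a length $L\ge1$, the least factor exceeds one by a quantity of exact order $Le^{-\pi L/2}$. Both lower bounds follow from a comparison principle that requires no sign condition on the stress.
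\end{abstract}

\section{Introduction}\label{sec:intro}

Fatigue cracks typically start at re-entrant corners, and the usual remedy is a fillet. Space for the fillet is limited. One therefore wants to know the best profile that fits, and the peak stress that no profile can avoid.

The question goes back at least to \cite{Baud}, where a streamline profile was proposed for a shoulder in tension. In \cite{Schnack,MB} the boundary is moved numerically until its stress is nearly constant. Free-form shoulder fillets of prescribed length were computed in \cite{WHC}. Re-entrant corners are also the standard test in stress-based shape and topology optimisation \cite{DB,AJ}. In \cite{BS}, which is our starting point, Baumann and Sturm minimise the maximal von Mises stress itself rather than a $p$-norm. They compute its shape derivative and Clarke subgradient, and round off corners by deforming the mesh. These methods produce good shapes, but they do not show that a very different shape cannot be better.

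Global results are known mainly for holes. Contours of constant stress were constructed in \cite{Cherepanov} and, for periodic perforations, in \cite{Vigdergauz,GK}. They are optimal because the trace of the stress is harmonic, so that its value at infinity, or its mean, bounds the peak stress from below \cite{Banichuk,Wheeler,GK}. For a joint of long bars this argument returns only the nominal stress, since it does not see the corners. Optimal notch profiles have been found for antiplane shear \cite{WTN}, where the state is harmonic and different domains can be compared by the maximum principle. In plane elasticity the Airy function solves a clamped plate problem, for which that principle fails. We know of no earlier proof that a fillet is globally optimal in this setting.

In this paper we supply a substitute for the maximum principle. It compares the Riemann map of an arbitrary body with an explicit map determined by the forces and the conformal positions of the arms. With it we solve the fillet problem for cruciform joints exactly, and find the sharp dependence on the length for the shoulder. The optimal cruciform profile is a constant stress contour, namely the thin-wall limit of those in \cite{Vigdergauz,GK}. What is new is the proof of its optimality under a geometric constraint. Our argument uses an idea from function theory, the local Douglas formula of Richter and Sundberg \cite{RS} for Dirichlet integrals with a harmonic weight.

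\subsection*{Problem description}

We identify $\VR^2$ with $\VC$ and write $z=x+iy$, $z\cdot z'=\Re(z\bar z')$ and $\partial=\frac12(\partial_x-i\partial_y)$.

A \emph{body with $m$ arms}, $m\ge2$, is a locally Lipschitz domain $\Omega$ that lies in a finite union of strips and whose complement has $m$ components $K_1,\dots,K_m$. Each \emph{notch} $K_j$ is bounded by one curve that tends to infinity in both directions. In particular $\Omega$ is simply connected. The notches are numbered counterclockwise.

The material is homogeneous and isotropic, there are no volume forces, and $\partial\Omega$ is traction free. The stress is then given by an Airy function $U$,
\begin{equation}\label{eq:state}
\sigma=\begin{pmatrix}U_{yy}&-U_{xy}\\-U_{xy}&U_{xx}\end{pmatrix},\qquad
\Delta^2U=0\ \text{ in }\Omega,\qquad U(z)=g_j\cdot z\ \text{ on }K_j.
\end{equation}
The vectors $g_j$ are prescribed. The arm between $K_{j-1}$ and $K_j$ transmits the force $F_j:=-i(g_j-g_{j-1})$ along a line through the origin.

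Let $\Phi$ be a rotation invariant norm on symmetric matrices with $\Phi(e\otimes e)=1$ for $|e|=1$. The main example is the von Mises stress in plane stress,
\[
\sigma_M^2:=\sigma_{xx}^2-\sigma_{xx}\sigma_{yy}+\sigma_{yy}^2+3\sigma_{xy}^2.
\]
The Tresca and Rankine stresses are covered as well, and so is the stress measure of \cite{BS} after normalisation. A solution of \eqref{eq:state} whose gradient is Lipschitz on $\VR^2$ is called a \emph{state}. The peak stress is
\begin{equation}
J(\Omega):=\sup_\Omega\Phi(\sigma),
\end{equation}
and $J(\Omega):=\infty$ if there is no state, that is, no solution with bounded stress.

Our first problem is the \emph{cruciform joint}. Two bars carrying tensile forces $2a$ and $2b$ cross along the coordinate axes. The joint must contain the axes and fit into a doubly symmetric hold-all domain $\Dsf$ with monotone notches. Theorem~\ref{thm:cross} shows that the unique minimiser of $J$ is bounded by the curves
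\begin{equation}\label{eq:profile}
\sinh\frac{\pi(k|x|-b)}{2a}\;\sinh\frac{\pi(k|y|-a)}{2b}=1,\qquad k|x|>b,\quad k|y|>a.
\end{equation}
Here $k$ is the smallest number for which this shape fits into $\Dsf$, and the minimum equals $k$. The competitors need not be symmetric.

Our second problem is the \emph{shoulder}. A bar of width $2$ under unit tensile stress is widened to a width $2R$ by adding material over a length $L\ge1$. Theorem~\ref{thm:shoulder} shows that the least peak von Mises stress lies between $1+cLe^{-\pi L/2}$ and $1+CLe^{-\pi L/2}$, where $c,C>0$ depend only on $R$.

\paragraph{Structure of the paper}
Section~\ref{sec:conformal} transfers the state equation to the unit disc. The comparison principle is proved in Section~\ref{sec:comparison} for any number of arms. It is applied to the cruciform joint in Section~\ref{sec:cross} and to the shoulder in Section~\ref{sec:shoulder}.

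\section{State equation and conformal parametrisation}\label{sec:conformal}

Let $\Omega$ be a body with $m$ arms and $J(\Omega)<\infty$. Its state is unique. Indeed, the difference $E$ of two states is biharmonic in $\Omega$ and vanishes outside. Testing with $e^{-\kappa\sqrt{1+|z|^2}}E$ for small $\kappa>0$ and using Poincar\'e's inequality gives $E=0$.

The trace $H:=\operatorname{tr}\sigma=\Delta U$ is bounded and harmonic in $\Omega$. The gradient $\nabla U=U_x+iU_y$ is bounded, because every point of $\Omega$ lies within a fixed distance of a notch. It satisfies $\partial(\nabla U)=H/2$.

Let $\VB$ be the unit disc and $\VT$ its boundary, with points $\xi=e^{i\theta}$. Let $\omega:\VB\to\Omega$ be a Riemann map. We use the following classical facts \cite{Pommerenke}.
\begin{itemize}
\item There are $m$ points $\xi_1,\dots,\xi_m\in\VT$, called the \emph{poles}, at which $\omega\to\infty$.
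\item Elsewhere $\omega$ is locally H\"older continuous up to $\VT$. It maps the arc $(\xi_j,\xi_{j+1})$ homeomorphically onto $\partial K_j$.
\item For almost every $\xi$ the boundary has a tangent at $\omega(\xi)$, and nontangential approach to $\xi$ corresponds to nontangential approach to $\omega(\xi)$.
\end{itemize}
We also write $H$ for $H\circ\omega$ and for its boundary values on $\VT$.

\begin{lemma}\label{lem:trace}
There holds $|H|\le J(\Omega)$ in $\Omega$.
\end{lemma}
\begin{proof}
Let $z_0\in\partial K_j$ be a point with a tangent, at which $H$ has a nontangential limit $H_0$. Set $V(z):=U(z)-g_j\cdot z$. The functions $V(z_0+rz)/r^2$ have uniformly bounded second derivatives. Along a sequence $r\to0$ they converge in $C^1_{\rm loc}$, and their Hessians converge weakly-$*$.

The limit vanishes on a half-plane $\{n\cdot z\ge0\}$, $|n|=1$, and has Laplacian $H_0$ in the complementary half-plane. There it equals $H_0(n\cdot z)^2/2$, since a harmonic function with zero Cauchy data vanishes. The limit stress is thus uniaxial, and convexity of $\Phi$ gives $|H_0|\le J(\Omega)$. This holds at $z_0=\omega(\xi)$ for almost every $\xi$, and $H$ is the Poisson integral of its boundary values.
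\end{proof}

\begin{definition}
The \emph{comparison map} associated with $\omega$ is
\begin{equation}\label{eq:omega0}
\omega_0(\zeta):=-\frac1\pi\sum_{j=1}^mF_j\log\Big(1-\frac{\zeta}{\xi_j}\Big).
\end{equation}
\end{definition}

The map $\omega_0$ depends on the shape only through the poles. The next lemma says that $\omega_0'$ is the Bergman projection of $H\omega'$.

\begin{lemma}\label{lem:projection}
Let $\zeta_0\in\VT$ not be a pole. Then there holds
\begin{itemize}
\item[(i)] $\omega'/(\zeta_0-\zeta)\in L_1(\VB)$, and $\omega$ belongs to the Hardy space $H^1$;
\item[(ii)] $\displaystyle\frac1\pi\int_\VB\frac{\omega'(\zeta)}{\bar\zeta_0-\bar\zeta}\,dA=\omega(\zeta_0)-\omega(0)$ \ and \ $\displaystyle\frac1\pi\int_\VB\frac{H(\zeta)\,\omega'(\zeta)}{\bar\zeta_0-\bar\zeta}\,dA=\omega_0(\zeta_0)$.
\end{itemize}
\end{lemma}
\begin{proof}
ad (i): The inradius of $\Omega$ is finite. Koebe's theorem therefore gives $|\omega'|\le C/(1-|\zeta|)$, and so $\omega\in L_2(\VB)$. Since $\Omega$ lies in finitely many strips,
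\[
\Big(\int_\VB|\omega'|\,dA\Big)^2\le\int_\VB(1+|\omega|)^2\,dA\;\int_\Omega(1+|z|)^{-2}\,dA<\infty.
\]
Integration along radii shows $\omega\in H^1$. By H\"older continuity, the image of $\VB\cap B_r(\zeta_0)$ has area $O(r^{2\gamma})$ for some $\gamma>0$. Hence $\int_{\VB\cap B_r(\zeta_0)}|\omega'|\,dA=O(r^{1+\gamma})$. Summing over dyadic values of $r$ proves (i).

ad (ii): The function $g:=(\nabla U)\circ\omega$ is bounded and satisfies $\partial g=H\omega'/2$. On $\VT$ it is a step function with jump $iF_j$ at $\xi_j$. Green's formula on the discs $|\zeta|<r$, followed by $r\to1$, gives for $l\ge1$
\[
\frac1\pi\int_\VB H\omega'\bar\zeta^{\,l-1}dA=\frac1\pi\int_\VT g\,\bar\xi^{\,l}\,d\theta=\frac1{\pi l}\sum_jF_j\bar\xi_j^{\,l}.
\]
This is the $l$-th Taylor coefficient of $\omega_0$. Without the factor $H$, the left-hand side is the $l$-th Taylor coefficient of $\omega$. Now multiply by $(r\zeta_0)^l$, $r<1$, and use
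\[
\sum_{l\ge1}(r\zeta_0)^l\bar\zeta^{\,l-1}=\frac1{\bar\zeta_0/r-\bar\zeta}.
\]
Since $|\zeta_0/r-\zeta|\ge|\zeta_0-\zeta|$, item (i) allows us to let $r\to1$.
\end{proof}

\section{Comparison principle}\label{sec:comparison}

We test the state equation with piecewise constant vector fields that pull the boundary apart.

\begin{definition}
Let $X:\VT\to\VC$ be a step function whose jumps occur at finitely many points $\zeta_l$, none of them a pole. We call $X$ \emph{monotone} if
\begin{equation}
\mu(\xi,\xi'):=\big(X(\xi)-X(\xi')\big)\cdot\big(\omega(\xi)-\omega(\xi')\big)\ge0\quad\text{ for almost all }\xi,\xi'\in\VT.
\end{equation}
We set $\nu_l:=-i[X]_l$, where $[X]_l$ is the jump at $\zeta_l$ in the counterclockwise direction.
\end{definition}

Our examples will be $X=(\nabla\Psi)\circ\omega$ with $\Psi$ convex and piecewise affine. The points $\omega(\zeta_l)$ are then the places where the creases of $\Psi$ cross $\partial\Omega$, and $\nu_l$ points along the crease, out of $\Omega$. The main result of this section is the following inequality.

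\begin{theorem}\label{thm:comparison}
Let $\Omega$ be a body with $m$ arms and let $J(\Omega)\le k<\infty$. Then every monotone step function $X$ satisfies
\begin{equation}\label{eq:comparison}
\sum_l\nu_l\cdot\big(k\,\omega(\zeta_l)-\omega_0(\zeta_l)\big)\;\ge\;\frac1{2\pi}\int_\VT\int_\VT\big(k-H(\xi)\big)\frac{\mu(\xi,\xi')}{|\xi-\xi'|^2}\,d\theta'\,d\theta\;\ge\;0.
\end{equation}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:trace} the bounded harmonic function $N:=k-H$ is nonnegative. This gives the second inequality. For the first, let
\[
P(\zeta,\xi):=\frac{1-|\zeta|^2}{2\pi|\xi-\zeta|^2}
\]
be the Poisson kernel, and let $P[\cdot]$ denote harmonic extension.

\emph{Step 1.} Set $v:=P[X]$ and $f:=2\Re(\overline{\partial v}\,\omega')$. The Fourier series of $X$ gives
\[
\partial v=\frac1{2\pi}\sum_l\frac{\nu_l}{\zeta_l-\zeta}.
\]
By Lemma~\ref{lem:projection} we have $f\in L_1(\VB)$. Since $\sum_l\nu_l=0$, the same lemma and Fubini's theorem yield
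\begin{equation}\label{eq:balayage}
\sum_l\nu_l\cdot\big(k\,\omega(\zeta_l)-\omega_0(\zeta_l)\big)=\int_\VB Nf\,dA=\int_\VT Nf^*\,d\theta,
\end{equation}
where $f^*(\xi):=\int_\VB P(\zeta,\xi)f(\zeta)\,dA$ belongs to $L_1(\VT)$. The function $f$ need not have a sign. We show that $f^*$ has one.

\emph{Step 2.} As $\omega\in H^1$, we have $\omega=P[\omega]$. Hence the function $\Gamma:=P[X\cdot\omega]-v\cdot\omega$ is a covariance with respect to harmonic measure:
\begin{equation}\label{eq:covariance}
\Gamma(\zeta)=\frac12\int_\VT\int_\VT\mu(\xi',\xi'')P(\zeta,\xi')P(\zeta,\xi'')\,d\theta'\,d\theta''\ge0.
\end{equation}
Its definition shows that $-\Delta\Gamma=2f$ and that $\Gamma(r\,\cdot)\to0$ in $L_1(\VT)$ as $r\to1$. Let $G$ be the Green function of $-\Delta$ in $\VB$. It satisfies
\begin{equation}\label{eq:green}
\int_\VT G(r\xi,\zeta)\,d\theta=-\log\max\{r,|\zeta|\}\le-\log r.
\end{equation}
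So the Green potential $Gf$ also tends to zero in $L_1(\VT)$. The difference $\Gamma-2Gf$ is harmonic, and therefore it vanishes.

\emph{Step 3.} Let $\xi$ be neither a pole nor a jump point, and let $I$ be the arc of constancy of $X$ that contains $\xi$. By \eqref{eq:covariance},
\[
\Gamma(r\xi)\ge\int_{\VT\setminus I}\Big(\int_I\mu(\xi',\xi'')P(r\xi,\xi'')\,d\theta''\Big)P(r\xi,\xi')\,d\theta'.
\]
As $r\to1$, the inner integral tends to $\mu(\xi',\xi)$, and $P(r\xi,\xi')/(1-r)$ tends to $1/(\pi|\xi-\xi'|^2)$. Since $\mu(\xi,\cdot)=0$ on $I$, Fatou's lemma gives
\[
\liminf_{r\to1}\frac{Gf(r\xi)}{1-r}\ge\frac1{2\pi}\int_\VT\frac{\mu(\xi,\xi')}{|\xi-\xi'|^2}\,d\theta'=:\Lambda(\xi).
\]
On the other hand $G(r\xi,\zeta)/(1-r)\to P(\zeta,\xi)$ for each $\zeta\in\VB$, uniformly in $\xi$. Let $\chi\ge0$ be continuous on $\VT$. Dominated convergence, based on \eqref{eq:green}, and a second use of Fatou's lemma show
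\[
\int_\VT\chi f^*\,d\theta=\lim_{r\to1}\int_\VT\chi(\xi)\frac{Gf(r\xi)}{1-r}\,d\theta\ge\int_\VT\chi\Lambda\,d\theta.
\]
Thus $f^*\ge\Lambda$ almost everywhere. Inserting this into \eqref{eq:balayage} proves the theorem.
\end{proof}

\section{Cruciform joint}\label{sec:cross}

Fix $a,b>0$. We take $m=4$ and
\[
(g_1,g_2,g_3,g_4)=(b+ia,\,-b+ia,\,-b-ia,\,b-ia),
\]
so that the forces are $2a$, $2ib$, $-2a$ and $-2ib$.

Let $Q\subset(0,\infty)^2$ be a closed subset of $\VR^2$ that is \emph{monotone}, meaning $Q+[0,\infty)^2=Q$. Assume that outside a bounded set $Q$ coincides with a quadrant $[x_\infty,\infty)\times[y_\infty,\infty)$. Let $Q_1=Q,Q_2,Q_3,Q_4$ be its mirror images in the four quadrants. We introduce the hold-all domain $\Dsf:=\VR^2\setminus\bigcup_jQ_j$ and the admissible shapes
\begin{align*}
\mathcal A&:=\{\Omega\ |\ \Omega\text{ is a body with four arms and }Q_j\subset K_j\text{ for all }j\},\\
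\mathcal A_0&:=\{\Omega\in\mathcal A\ |\ \Omega\text{ contains both coordinate axes}\}.
\end{align*}
For $\Omega\in\mathcal A$, every distant cross-section of an arm of $\Dsf$ joins two notches. Hence the two ends of $\partial K_j$ lie in the two arms adjacent to $Q_j$.

\subsection{The constant stress joint}

After an automorphism of the disc, the poles of any $\Omega\in\mathcal A$ are $1,e^{i\phi},-1,-e^{i\phi}$ for some $\phi\in(0,\pi)$. The comparison map is then
\begin{equation}\label{eq:crossmap}
\omega_0^\phi(\zeta)=\frac{2a}\pi\log\frac{1+\zeta}{1-\zeta}+\frac{2ib}\pi\log\frac{e^{i\phi}+\zeta}{e^{i\phi}-\zeta}.
\end{equation}
Set $\lambda(\theta):=\log\cot(\theta/2)$. On the first arc there holds
\begin{equation}\label{eq:arc}
\omega_0^\phi(e^{i\theta})=\Big(b+\frac{2a}\pi\lambda(\theta),\ a+\frac{2b}\pi\lambda(\phi-\theta)\Big),\qquad0<\theta<\phi.
\end{equation}
The other three arcs give the corresponding mirror images of this curve, with $\phi$ replaced by $\pi-\phi$ on the second and fourth.

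For $k>0$ let $\Omega_k$ be the domain that contains the axes and is bounded by the four curves \eqref{eq:profile}. Let $E_k$ be its notch in the first quadrant. Note that $\Omega_k=\Omega_1/k$ and that $E_k$ is monotone.

\begin{lemma}\label{lem:explicit}
The map $\omega_0^{\pi/2}$ is a Riemann map of $\Omega_1$, and $J(\Omega_k)=k$.
\end{lemma}
\begin{proof}
Write $\omega:=\omega_0^{\pi/2}=A+B$, where $A$ and $B$ are the two terms of \eqref{eq:crossmap}. Their derivatives
\[
A'=\frac{4a}{\pi(1-\zeta^2)},\qquad B'=\frac{4b}{\pi(1+\zeta^2)}
\]
have positive real part, so $\omega$ is injective. Since $\sinh\lambda(\theta)=\cot\theta$, formula \eqref{eq:arc} shows that the image is $\Omega_1$.

Define $g:=(\Re B+i\Im A)\circ\omega^{-1}$ in $\Omega_1$ and $g:=g_j$ on the $j$-th notch. This function is continuous. In $\Omega_1$ it satisfies
\[
\partial g=\frac12,\qquad|\bar\partial g|=\frac12\,\frac{|B'-A'|}{|B'+A'|}<\frac12,
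\]
because $\Re(A'/B')>0$. So $g$ is Lipschitz and curl free, and $g=\nabla U$ for some $U$. By symmetry $U$ is even in $x$ and in $y$. After adding a constant, it is therefore the state of $\Omega_1$.

The principal stresses $\frac12\pm|\bar\partial g|$ are positive with sum one. Thus $\sigma$ is a convex combination of unit uniaxial stresses, and $\Phi(\sigma)\le1$. Lemma~\ref{lem:trace} gives $J(\Omega_1)=1$. Finally, the state of $\Omega_k$ is $U(kz)/k$.
\end{proof}

The conformal modulus $\phi$ of a competitor is unknown, and a crease may cross its boundary many times. The next lemma deals with both difficulties.

\begin{lemma}\label{lem:modulus}
Let $\alpha,\beta>0$. Set $\psi_\phi(\theta):=a\alpha\lambda(\theta)+b\beta\lambda(\phi-\theta)$ on $(0,\phi)$, and $M(\phi):=\min\psi_\phi$. Then there holds
\begin{itemize}
\item[(i)] $\psi_\phi$ has exactly one critical point, and $\sum_{l=0}^{2r}(-1)^l\psi_\phi(\theta_l)\ge M(\phi)$ whenever $\theta_0<\dots<\theta_{2r}$;
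\item[(ii)] $M(\phi)+M(\pi-\phi)\ge2M(\pi/2)$, with equality only for $\phi=\pi/2$.
\end{itemize}
\end{lemma}
\begin{proof}
ad (i): The function $\psi_\phi$ tends to $+\infty$ at both ends. Its critical points solve $\sin(\phi-\theta)/\sin\theta=b\beta/(a\alpha)$, and the left-hand side is strictly decreasing. So $\psi_\phi$ first decreases and then increases. In particular $\psi_\phi(\theta_1)\le\max\{\psi_\phi(\theta_0),\psi_\phi(\theta_2)\}$. Deleting $\theta_1$ and the neighbour with the larger value does not increase the alternating sum. The claim follows by induction.

ad (ii): Let $\theta,\theta'>0$ with $s:=(\theta+\theta')/2<\pi/2$, and set $d:=(\theta-\theta')/2$. Then
\[
\tan\frac\theta2\,\tan\frac{\theta'}2=\frac{\cos d-\cos s}{\cos d+\cos s}\le\tan^2\frac s2.
\]
Hence $\lambda(\theta)+\lambda(\theta')\ge2\lambda(s)$, with equality only for $\theta=\theta'$. Apply this to the minimisers $\theta,\theta'$ of $\psi_\phi,\psi_{\pi-\phi}$, and to the pair $\phi-\theta$, $\pi-\phi-\theta'$. We obtain $M(\phi)+M(\pi-\phi)\ge2\psi_{\pi/2}(s)$. Equality in both applications forces $\phi=\pi/2$.
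\end{proof}

\subsection{Global optimality}

The shape $\Omega_k$ fits into $\Dsf$ precisely when $kQ\subset E_1$. These values of $k$ form a half-line $[k_*,\infty)$ with $k_*>0$.

\begin{theorem}\label{thm:cross}
For all $a$, $b$, $\Dsf$ and $\Phi$ as above there holds
\[
\min_{\Omega\in\mathcal A_0}J(\Omega)=k_*=\min\{k>0\ |\ \Omega_k\subset\Dsf\},
\]
and $\Omega_{k_*}$ is the only minimiser.
\end{theorem}
\begin{proof}
After a dilation we may assume $k_*=1$. Let $\Omega\in\mathcal A_0$ satisfy $J(\Omega)\le1$. By Lemma~\ref{lem:explicit} it suffices to show that $\Omega=\Omega_1$.

\emph{Step 1: the contact point.} From $Q\subset E_1$ we get $x_\infty>b$ and $y_\infty>a$. So the points of $Q$ outside a fixed bounded set belong to $E_k$ for all $k$ near $1$. By minimality of $k_*$, there is therefore a point $p\in Q\cap\partial E_1$.

Write $p=\omega_0^{\pi/2}(e^{i\theta_*})$ and set
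\[
n=(\alpha,\beta):=(b\sin\theta_*,\,a\cos\theta_*).
\]
Then $\theta_*$ is the critical point of $\psi_{\pi/2}$. By \eqref{eq:arc},
\begin{equation}\label{eq:support}
n\cdot p=\min_{z\in E_1}n\cdot z=\alpha b+\beta a+\frac2\pi M(\pi/2).
\end{equation}
Let $n_1=n,n_2,n_3,n_4$ be the mirror images of $n$. Exchanging the two axes if necessary, we may assume that $c:=\beta p_1-\alpha p_2\ge0$.

\emph{Step 2: the test field.} For $\delta>0$ consider the convex function
\[
\Psi_\delta(x,y):=\max\{\beta|x|-c-\beta\delta,\ \alpha|y|\}.
\]
Its creases are a segment of the $x$-axis and four rays. The rays start at the ends of the segment and have the directions $n_j$. The first ray passes through $p+(\delta,0)$, and from there on it lies in $Q$, by monotonicity. Since $\Omega$ contains the axes, the following holds for all small $\delta$:
\begin{equation}\label{eq:separation}
\text{the segment lies in $\Omega$, and each $K_j$ meets no ray other than the $j$-th.}
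\end{equation}
This is our only use of the assumption on the axes.

The rays can meet only a bounded part of $\partial\Omega$. Apply the area formula to the Lipschitz function $\beta|x|-\alpha|y|$ along the boundary curves. It shows that, for almost every $\delta$, the rays meet $\partial\Omega$ in finitely many points, each with a tangent transversal to the ray. For such $\delta$ the field $X_\delta:=(\nabla\Psi_\delta)\circ\omega$ is a monotone step function.

\emph{Step 3: the contribution of one notch.} On the first arc, $X_\delta$ starts with the value $\beta$, ends with the value $i\alpha$, and alternates between the two. Let $\zeta_0,\dots,\zeta_{2r}$ be its jump points there, in order. Then $\nu_l=(-1)^ln$.

The body lies to the left of its boundary. Hence $l$ is even precisely when the first ray leaves $\Omega$ at $\omega(\zeta_l)$. Along the ray, the crossings come in the order exit, entry, \dots, exit, and $n\cdot z$ increases. Pair each entry with the exit before it. This bounds the alternating sum by its value at the last exit, so that
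\[
\sum_{l=0}^{2r}\nu_l\cdot\omega(\zeta_l)\le n\cdot p+\alpha\delta.
\]
By \eqref{eq:arc} and Lemma~\ref{lem:modulus}, item (i),
\[
\sum_{l=0}^{2r}\nu_l\cdot\omega_0^\phi(\zeta_l)\ge\alpha b+\beta a+\frac2\pi M(\phi).
\]
The same two estimates hold on the other arcs, with $M(\pi-\phi)$ on the second and fourth.

\emph{Step 4: conclusion.} Insert these estimates into Theorem~\ref{thm:comparison} with $k=1$ and use \eqref{eq:support}. With $\mu_\delta$ the function belonging to $X_\delta$, we obtain
\begin{equation}\label{eq:final}
\frac4\pi\big(M(\phi)+M(\pi-\phi)-2M(\pi/2)\big)+\frac1{2\pi}\int_\VT\int_\VT\big(1-H(\xi)\big)\frac{\mu_\delta(\xi,\xi')}{|\xi-\xi'|^2}\,d\theta'd\theta\le4\alpha\delta.
\end{equation}
Both terms on the left are nonnegative. Letting $\delta\searrow0$, item (ii) of Lemma~\ref{lem:modulus} gives $\phi=\pi/2$.

Moreover $X_\delta$ converges pointwise, and so $\mu_\delta$ converges to some $\mu_0\ge0$. For almost every $\xi$ we have $\mu_0(\xi,\xi')>0$ on an arc of points $\xi'$. Indeed, take $\omega(\xi')$ far out in an arm where the limit field differs from its value at $\xi$. Fatou's lemma in \eqref{eq:final} now shows $H=1$ almost everywhere on $\VT$, and hence in $\VB$.

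By Lemma~\ref{lem:projection} this means $\omega=\omega_0^{\pi/2}+t$ with $t:=\omega(0)$, so $\Omega=\Omega_1+t$. Since $p\in K_1=E_1+t$, equation \eqref{eq:support} gives $n_1\cdot t\le0$. In the same way $n_j\cdot t\le0$ for all four $j$. Thus $t=0$.
\end{proof}

\subsection{Fillets of prescribed length}

Let $a=b=1$ and $L\ge0$. Let $\Dsf$ be the union of the strips $\{|x|<1\}$ and $\{|y|<1\}$ with the square $(-1-L,1+L)^2$. Material may thus be added within a length $L$ of each corner. The nominal stress is one, so $J$ is the stress concentration factor.

\begin{corollary}\label{cor:length}
In this setting the following holds.
\begin{itemize}
\item[(i)] The minimum of $J$ over $\mathcal A_0$ is the unique solution $k_*>1$ of
\[
\sinh\frac{\pi(k_*-1)}2\;\sinh\frac{\pi\big((1+L)k_*-1\big)}2=1.
\]
In particular $k_*-1\sim\frac4\pi e^{-\pi L/2}$ as $L\to\infty$.
\item[(ii)] For $L=0$ and $\Phi=\sigma_M$, the shape $\Omega_{k_*}$ is the unique minimiser in the whole class $\mathcal A$, and
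\[
\min_{\Omega\in\mathcal A}J(\Omega)=1+\frac2\pi\log(1+\sqrt2)=1.561\ldots
\]
\end{itemize}
\end{corollary}
\begin{proof}
ad (i): The set $E_k$ is monotone and symmetric about the diagonal. So $Q\subset E_k$ if and only if $(1+L,1)\in E_k$. Now apply Theorem~\ref{thm:cross}.

ad (ii): Let $\Omega\in\mathcal A$ with $J(\Omega)\le k_*$. We only have to verify \eqref{eq:separation}. Here $\alpha=\beta$ and $c=0$, so the creases tend to the two diagonals as $\delta\searrow0$.

The principal stresses are bounded in modulus by $2\sigma_M/\sqrt3$. Hence $\nabla U$ has Lipschitz constant at most $2k_*/\sqrt3<1.81$. Since $\nabla U=g_j$ on $K_j$, adjacent notches are at distance at least $2/1.81>1.1$. Opposite notches are at distance at least $2\sqrt2/1.81>1.56$.

Suppose $(s,s)\in K_2$, so that $|s|<1$. The distances to $(1,1)\in K_1$ and $(-1,-1)\in K_3$ force $|s|<0.23$. The distance to $(1,-1)\in K_4$ is then $\sqrt{2+2s^2}<1.46$, a contradiction. So $K_2$ misses the diagonal $\{x=y\}$. Being connected, it lies in $\{y>x\}$. Its distance from the diagonal is positive, because the far parts of the diagonal lie deep inside $Q_1\cup Q_3$. The same argument applies to the other notches, and \eqref{eq:separation} follows for small $\delta$.
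\end{proof}

Some values are listed in Table~\ref{tab:values}. They can serve as reference values for algorithms that keep the topology fixed, such as the one in \cite{BS}.

\begin{table}[ht]
\centering
\begin{tabular}{|c||c|c|c|c|}
\hline
length $L$&0&1&2&3\\
\hline
least peak stress $k_*$&1.561&1.161&1.045&1.011\\
\hline
\end{tabular}
\caption{Least stress concentration factor of the cruciform joint}
\label{tab:values}
\end{table}

\begin{remark}
The arms of the minimiser narrow to the width $2/k_*$, so it does not use all the available material. If the bars must keep their full width, the admissible class shrinks. Every such design then has a peak stress strictly above $k_*$.
\end{remark}

\section{Shoulder fillet}\label{sec:shoulder}

In this section $\Phi=\sigma_M$ and $R>1$ is fixed. We take $m=2$ and $U=|y|$ outside the body, which corresponds to a tensile force $2$. Let $S:=\{|y|<1\}$. The class $\mathcal S_L$ consists of all bodies with two arms such that
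\[
S\subset\Omega\subset\{|y|<R\},\qquad\Omega\cap\{x<0\}=S\cap\{x<0\},\qquad\{x>L,\ |y|<R\}\subset\Omega.
\]
The two profiles need not be graphs or mirror images of each other.

\subsection{Lower bound}

\begin{lemma}\label{lem:lower}
There is $c=c(R)>0$ such that $J(\Omega)\ge1+cLe^{-\pi L/2}$ for all $L\ge1$ and $\Omega\in\mathcal S_L$.
\end{lemma}
\begin{proof}
We may assume $k:=J(\Omega)\le2$. Then $N:=k-H$ satisfies $0\le N\le4$. Normalise $\omega(0)=(-1,0)$ and apply Theorem~\ref{thm:comparison} with $\Psi:=\max\{x+1,0\}$. The jumps are at $(-1,\pm1)$, with $\nu=\pm i$. By \eqref{eq:omega0}, the function $\Im\omega_0$ is constant on each of the two arcs, and the constants differ by $2$. So the left-hand side of \eqref{eq:comparison} is $2(k-1)$. In particular $k\ge1$.

In the double integral we keep only the pairs with $\Re\omega(\xi)>L$ and $\Re\omega(\xi')<-1$. For these, $\mu/|\xi-\xi'|^2\ge L/4$. Since $S\subset\Omega$, the set $\partial\Omega\cap\{x<-1\}$ has harmonic measure at least $\frac12$ at $(-1,0)$. Hence
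\begin{equation}\label{eq:lever}
k-1\ge\frac{\pi L}8\,\tilde N(-1,0),
\end{equation}
where $\tilde N$ is the bounded harmonic function in $\Omega$ with boundary values $N$ for $x>L$ and zero elsewhere.

For $x>L$ we have
\[
\int_{-R}^RH\,dy=2+\frac{d}{dx}\int_{-R}^RU_x\,dy,\qquad|U_x|\le C.
\]
So the mean of $N$ over the rectangle $(L+T,L+2T)\times(-R,R)$ is at least $1-1/R-C/T$. The harmonic function $N-\tilde N$ is bounded by $4$ and vanishes on the sides of the wide half-strip. On the rectangle it is therefore $O(e^{-\pi T/(2R)})$. We fix $T=T(R)$ so large that the mean of $\tilde N$ is at least $(1-1/R)/2$.

As $0\le\tilde N\le4$, some point of the rectangle at distance at least $c$ from $\partial\Omega$ satisfies $\tilde N\ge c$. Harnack's inequality then gives $\tilde N\ge c$ on the segment $\{L+T\}\times[-1,1]$, with a smaller $c=c(R)$. The maximum principle in $S\cap\{x<L+T\}$ yields
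\[
\tilde N\ge c\,e^{\pi(x-L-T)/2}\cos(\pi y/2).
\]
Inserting this into \eqref{eq:lever} proves the lemma.
\end{proof}

\subsection{Upper bound}

We use symmetric shapes $\Omega^w:=\{|y|<w(x)\}$, where $1\le w\le R$ and $w$ ranges over a bounded subset of $C^5(\VR)$. Write the state as
\begin{equation}\label{eq:ansatz}
U=\frac{y^2}{2w}+\frac w2+E_w\Big(x,\frac yw\Big).
\end{equation}
The sum of the first two terms agrees with $|y|$ to first order on $\partial\Omega^w$. Thus $E_w$ solves an equation $\mathcal L_wE_w=r_w$ in $S$, with $E_w=\partial_yE_w=0$ on $\partial S$. Here $\mathcal L_w$ is the pull-back of $\Delta^2$. Its coefficients and $r_w$ are smooth functions of $y,w,\dots,w^{(4)}$.

Let $|\cdot|_{j,x}$ denote the $C^{j,1/2}$ norm on $[x-1,x+1]\times[-1,1]$, and set $\eta(x):=(1+\tanh x)/2$.

\begin{lemma}\label{lem:estimates}
There are $C,\kappa>0$ such that the following holds.
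\begin{itemize}
\item[(i)] The state \eqref{eq:ansatz} exists, and
\[
|E_w-E_{\tilde w}|_{4,x}\le C\sup_{x'}e^{-\kappa|x-x'|}\|w-\tilde w\|_{C^5([x'-1,x'+1])}.
\]
\item[(ii)] If $\|w-1\|_{C^5}$ is small and $|r|_{0,x}\le\eta(x)$ for all $x$, then the bounded clamped solution of $\mathcal L_wE=r$ satisfies $|E|_{4,x}\le C\eta(x)$.
\end{itemize}
\end{lemma}
\begin{proof}
ad (i): By Poincar\'e's inequality, the clamped problem in $\Omega^w$ remains coercive with the weight $e^{-4\kappa\sqrt{1+(x-x_0)^2}}$ if $\kappa$ is small. This energy estimate and the Schauder estimates of \cite{ADN} give a unique bounded solution of $\mathcal L_wE=r$, with
\[
|E|_{4,x}\le C\sup_{x'}e^{-\kappa|x-x'|}|r|_{0,x'}.
\]
Apply this to $\mathcal L_w(E_w-E_{\tilde w})=r_w-r_{\tilde w}-(\mathcal L_w-\mathcal L_{\tilde w})E_{\tilde w}$.

ad (ii): By a Neumann series it suffices to treat $w=1$. We use the theory of elliptic problems in cylinders \cite{MP,NP}. The clamped problem in $S$ is an isomorphism between H\"older spaces of functions of size $e^{\gamma x}$, provided no homogeneous solution $e^{\tau x}h(y)$ has $\Re\tau=\gamma$. The inverses for two values of $\gamma$ agree if no such $\Re\tau$ lies between them. As $\eta$ is comparable to $\min\{1,e^{2x}\}$, we have to exclude $0\le\Re\tau\le2$.

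The exponents $\tau$ are the nonzero roots of $\sin2\tau=\pm2\tau$. None of them is real or imaginary, so let $2\tau=s+it$ with $0<s\le4$ and $t>0$. Then $\sin s\cosh t=\pm s$ and $\cos s\sinh t=\pm t$. Division gives $\tan s/s=\tanh t/t\in(0,1)$, and so $s>\pi$. It follows that $\sinh t/t\le1/|\cos4|<1.54$, and so $t<1.7$. But then $\cosh t<3<s$, a contradiction.
\end{proof}

We first construct a transition of infinite length with no stress concentration.

\begin{lemma}\label{lem:infinite}
There is a smooth nondecreasing function $w$ with $w=R$ for large $x$ and $J(\Omega^w)\le1$, such that $w-1$ and its derivatives are $O(|x|e^{\pi x/2})$ as $x\to-\infty$.
\end{lemma}
\begin{proof}
\emph{Step 1: the linearised problem.} Let $N$ and $\varphi$ be the bounded solutions of
\[
\Delta N=0,\quad-\Delta\varphi=N\quad\text{in }S,\qquad N=\eta,\quad\varphi=0\quad\text{on }\partial S.
\]
Set $f(x):=-\varphi_y(x,1)$. The Poisson kernel and the Green function of $S$ decay like $e^{-\pi|x|/2}$, while $\eta=O(e^{2x})$. Hence $N=O(e^{\pi x/2})$, and $\varphi$, $f$ and their derivatives are $O(\rho)$. Here $\rho:=(1+|x|)e^{\pi x/2}$ for $x\le0$ and $\rho:=1$ for $x\ge0$. Note that $\rho^2\le C\eta$.

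The function $\eta-\frac12$ is odd and increasing in $x$. By the maximum principle, so are $N-\frac12$ and $f-\frac12$. In particular $f$ increases from $0$ to $1$. We claim that
\begin{equation}\label{eq:slack}
2N+3\varphi_{xx}\ge\tfrac25\,\eta\quad\text{in }S.
\end{equation}
The function $\eta''$ is odd, and nonnegative for $x\le0$. Two applications of the maximum principle give $\varphi_{xx}\ge0$ for $x\le0$. Also $N\ge\eta/2$, because $\eta$ is positive and increasing. This proves \eqref{eq:slack} for $x\le0$. For $x\ge0$ we use $2N\ge1$ and $3|\varphi_{xx}|\le\frac32\max|\eta''|=1/\sqrt3$.

\emph{Step 2: a small shoulder.} Let $w_1:=1+\eps f$. The function $\dot E:=\varphi-\frac12(1-y^2)f$ satisfies the clamped boundary conditions. Replace $E_w$ by $\eps\dot E$ in \eqref{eq:ansatz}. To first order in $\eps$ the result is $\frac12(1+y^2)+\eps\varphi$, which is biharmonic. The remaining terms are at least quadratic in $\eps f$, $\eps\dot E$ and their derivatives. Thus
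\[
|r_{w_1}-\eps\mathcal L_{w_1}\dot E|_{0,x}\le C\eps^2\rho^2\le C\eps^2\eta.
\]
Item (ii) of Lemma~\ref{lem:estimates} gives $|E_{w_1}-\eps\dot E|_{4,x}\le C\eps^2\eta$. After pulling back to $S$, the Hessian of the state is therefore $e_2\otimes e_2+\eps D^2\varphi+O(\eps^2\eta)$. Consequently
\[
\sigma_M^2=1+\eps(2\varphi_{yy}-\varphi_{xx})+O(\eps^2\eta)=1-\eps(2N+3\varphi_{xx})+O(\eps^2\eta).
\]
By \eqref{eq:slack} we can fix a small $\eps\in(0,R-1)$ such that
\begin{equation}\label{eq:margin}
\sigma_M^2\le1-\eps\eta/5\quad\text{in }\Omega^{w_1}.
\end{equation}

\emph{Step 3: a slow taper.} Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. For small $\delta>0$ set
\[
w:=w_1+\chi(\delta x)(R-w_1).
\]
The derivatives of $w$ are $O(\delta)$ for $x\ge1/(4\delta)$. At a point with $x\ge1/(2\delta)$, compare $w$ with the constant width $w(x)\ge1+\eps/2$. Item (i) of Lemma~\ref{lem:estimates} gives $\sigma_M\le(1+\eps/2)^{-1}+O(\delta)<1$ there.

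For $x\le1/(2\delta)$ the same item shows that $E:=E_w-E_{w_1}$ satisfies $|E|_{4,x}=o(1)$ uniformly as $\delta\to0$. The function $\mathcal L_{w_1}((1-\chi)E)$ is supported in $1\le x\le2$ and is $o(1)$. So item (ii) improves the bound to $|E|_{4,x}\le o(1)\,\eta(x)$. By \eqref{eq:margin} we have $\sigma_M\le1$ in this region too, once $\delta$ is small.
\end{proof}

Combining the two subsections gives the main result for the shoulder.

\begin{theorem}\label{thm:shoulder}
Let $\Phi=\sigma_M$. For every $R>1$ there are $c,C>0$ such that
\[
cLe^{-\pi L/2}\le\inf_{\Omega\in\mathcal S_L}J(\Omega)-1\le CLe^{-\pi L/2}\quad\text{ for all }L\ge1.
\]
The upper bound is achieved by smooth, monotone and symmetric profiles.
\end{theorem}
\begin{proof}
The lower bound is Lemma~\ref{lem:lower}. For the upper bound take $w$ from Lemma~\ref{lem:infinite}, with $w=R$ for $x\ge x_1$. For large $L$ set
\[
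w_L:=1+\chi(x+L-x_1)\,(w-1).
\]
This function is nondecreasing, and a translate of $\Omega^{w_L}$ belongs to $\mathcal S_L$. Moreover $\|w_L-w\|_{C^5}\le CLe^{-\pi L/2}$. Item (i) of Lemma~\ref{lem:estimates} gives $J(\Omega^{w_L})\le1+CLe^{-\pi L/2}$. For the remaining bounded range of $L$, use one smooth monotone profile of length $1$ and enlarge $C$.
\end{proof}

\section{Conclusion and outlook}

We proved a comparison principle for plane bodies without holes and used it to bound the peak stress from below over whole classes of shapes. For cruciform joints in tension the bound is attained, which identifies the optimal fillet and the least stress concentration factor. For the shoulder, no fillet of finite length removes the stress concentration, but one of infinite length does. The least excess decays like $Le^{-\pi L/2}$.

Several questions remain open. For the shoulder we have determined the order, but not the leading constant or the optimal profile. Our arguments do not cover shapes with holes, and we do not know whether holes can lower the values in Table~\ref{tab:values}. Finally, equality in our cruciform estimate forces a constant trace. The L-bracket of \cite{BS} is loaded in bending, so its trace changes sign, and an exact solution for it would need a further idea.

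\begin{thebibliography}{99}
\small

\bibitem{ADN} S. Agmon, A. Douglis and L. Nirenberg. Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions I. \emph{Comm. Pure Appl. Math.} 12 (1959), 623--727.

\bibitem{AJ} G. Allaire and F. Jouve. Minimum stress optimal design with the level set method. \emph{Eng. Anal. Bound. Elem.} 32 (2008), 909--918.

\bibitem{Banichuk} N. V. Banichuk. Optimality conditions in the problem of seeking the hole shapes in elastic bodies. \emph{J. Appl. Math. Mech.} 41 (1977).

\bibitem{Baud} R. V. Baud. Fillet profiles for constant stress. \emph{Product Engineering} 5 (1934), 133--134.

\bibitem{BS} P. Baumann and K. Sturm. Minimisation of peak stresses with the shape derivative. arXiv:2402.12978, 2024.

\bibitem{Cherepanov} G. P. Cherepanov. Inverse problems of the plane theory of elasticity. \emph{J. Appl. Math. Mech.} 38 (1974), 915--931.

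\bibitem{DB} P. Duysinx and M. P. Bends{\o}e. Topology optimization of continuum structures with local stress constraints. \emph{Internat. J. Numer. Methods Engrg.} 43 (1998), 1453--1478.

\bibitem{GK} Y. Grabovsky and R. V. Kohn. Microstructures minimizing the energy of a two phase elastic composite in two space dimensions. II: The Vigdergauz microstructure. \emph{J. Mech. Phys. Solids} 43 (1995), 949--972.

\bibitem{MB} C. Mattheck and S. Burkhardt. A new method of structural shape optimization based on biological growth. \emph{Int. J. Fatigue} 12 (1990), 185--190.

\bibitem{MP} V. G. Maz'ya and B. A. Plamenevskii. Estimates in $L_p$ and in H\"older classes and the Miranda--Agmon maximum principle for solutions of elliptic boundary value problems in domains with singular points on the boundary. \emph{Math. Nachr.} 81 (1978), 25--82.

\bibitem{NP} S. A. Nazarov and B. A. Plamenevsky. \emph{Elliptic Problems in Domains with Piecewise Smooth Boundaries}. De Gruyter, 1994.

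\bibitem{Pommerenke} Ch. Pommerenke. \emph{Boundary Behaviour of Conformal Maps}. Springer, 1992.

\bibitem{RS} S. Richter and C. Sundberg. A formula for the local Dirichlet integral. \emph{Michigan Math. J.} 38 (1991), 355--379.

\bibitem{Schnack} E. Schnack. An optimization procedure for stress concentrations by the finite element technique. \emph{Internat. J. Numer. Methods Engrg.} 14 (1979), 115--124.

\bibitem{Vigdergauz} S. Vigdergauz. Two-dimensional grained composites of extreme rigidity. \emph{J. Appl. Mech.} 61 (1994), 390--394.

\bibitem{WHC} W. Waldman, M. Heller and G. X. Chen. Optimal free-form shapes for shoulder fillets in flat plates under tension and bending. \emph{Int. J. Fatigue} 23 (2001), 509--523.

\bibitem{Wheeler} L. Wheeler. On the role of constant-stress surfaces in the problem of minimizing elastic stress concentration. \emph{Int. J. Solids Struct.} 12 (1976), 779--789.

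\bibitem{WTN} L. Wheeler, T. E. Tezduyar and H. Neuber. Profiles of minimum stress concentration for antiplane deformation of an elastic solid. \emph{J. Elasticity} 15 (1985).

\end{thebibliography}

\end{document}
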